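# INSTANCE-OPTIMAL PLUG-IN SUPPORT ESTIMATION FOR DENSITIES BOUNDED ABOVE AND BELOW

Claude

*Autonomous unpublished manuscript*

Let $S$ be any bounded Borel set of positive measure in $\mathbb R^d$, $d\ge2$. We determine, up to constant factors in the risk and in the sample size, the minimax risk in measure for recovering an unknown small Lipschitz deformation of $S$ from a uniform sample, when $S$ itself is known. A pruned level set of a kernel density estimator attains this risk without knowing $S$. This holds for every density that lies, on its support, between a known $a>0$ and some $b<\infty$. The constants depend on $b/a$ but not on the set. No shape restriction is imposed and no logarithm is lost.

For the Hausdorff metric, we prove a lower bound of order $(\log n/n)^{1/d}$ around every bounded, compactly supported density. For doubling distributions with a known doubling constant, whose densities may vanish at the boundary, we prove a weaker form of instance optimality that loses a logarithm in the sample size.

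*Key words and phrases.* Support estimation, plug-in estimators, instance optimality, deformable templates, dyadic approximation.

## 1. Introduction.

**1.1. *The problem and earlier work.*** Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$, where $d\ge2$ throughout. The target is the set $S=\{f>0\}$, assumed bounded. The error of an estimate $A$ is $d_\mu(A,S)=\mu(A\Delta S)$, where $\mu$ is Lebesgue measure.

Devroye and Wise (1980) studied the union of small balls around the observations. Cuevas and Fraiman (1997) proposed the plug-in estimator

$$S_n=\{\hat f_n>\alpha\},\qquad \hat f_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).\tag{1}$$

Their Theorem 2 bounds its risk by means of a covering number of $S$ and the volume of a thin layer around $S$. They interpret these two quantities as measures of the complexity of the set. This raises two questions which an upper bound cannot settle. What is the true difficulty of estimating a given set? Can one estimator do, at every set, as well as that difficulty allows?

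The existing optimality theory concerns classes of sets or densities. Korostelev and Tsybakov (1993), Mammen and Tsybakov (1995) and Härdle, Park and Tsybakov (1995) treat regular boundaries. Patschkowski and Rohde (2016) treat plug-in rules for Hölder densities, and Singh, Scott and Nowak (2009) treat adaptation in the Hausdorff metric. Klemelä (2004) and Scott and Nowak (2006) use penalized dyadic partitions and obtain rates that are optimal over classes up to logarithms. Biau, Cadre and Pelletier (2008) find exact rates for kernel-type support estimators under regularity conditions. We know of no earlier result that determines the difficulty of an arbitrary set.

**1.2. *Deformations of a template: the benchmark.*** We compare estimators with a statistician who is told the support up to a slight deformation. This is the deformable template model of pattern theory [see Amit, Grenander and Piccioni (1991)].

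We use the maximum norm $|\cdot|$, so the closed balls $B(x,r)$ are cubes. For $0<\eta<1$, let $\Phi_\eta$ be the set of $C^\infty$ diffeomorphisms $\phi$ of $\mathbb R^d$ which preserve $\mu$, equal the identity outside a compact set, and satisfy $\sup_x\|\nabla\phi(x)-I\|\le\eta$. Put

$$R_n(S,\eta)=\inf_{\tilde S}\ \sup_{\phi\in\Phi_\eta}E_\phi\, d_\mu(\tilde S,\phi(S)).\tag{2}$$

Here the sample is uniform on $\phi(S)$, and the estimator $\tilde S$ may be randomized and may depend on $S$. This competitor knows every hole, cusp and component of the support. It also knows that the density is constant.

Benchmarks of this kind are due to Orlitsky and Suresh (2015) and Valiant and Valiant (2016), for discrete distributions known up to a permutation. Wang and Gao (2026) study a related question for location families.

**1.3. *Pruning the plug-in estimator: the proposal.*** Let $\xi_j$, $j\in\mathbb Z$, be independent, uniform on $\{0,1\}^d$, and independent of the sample. The *grid cubes* of side $2^k$, $k\in\mathbb Z$, are

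$$2^k\big(z+[0,1)^d\big)+\sum_{j<k}2^j\xi_j,\qquad z\in\mathbb Z^d.$$

These partitions are nested, and each is a uniformly translated lattice. A *figure* is a finite union $A$ of grid cubes. Let $N(A)$ be the number of maximal grid cubes in $A$, which is also the least number of grid cubes with union $A$. For a bounded Borel set $S$ and a price $t>0$ per cube, define

$$\Gamma(S,t)=\min_{A\text{ a figure}}\{d_\mu(A,S)+tN(A)\}.\tag{3}$$

Let $[S]_t$ be a minimizer, chosen by any fixed measurable rule. Our measure of complexity is its mean error,

$$e(S,t)=d_\mu([S]_t,S),\qquad \Psi(S,t)=E\,e(S,t).$$

We prove that, for every bounded Borel set of positive measure and every $n$,

$$c\,\Psi\big(S,c\mu(S)/n\big)\ \le\ R_n(S,\eta)\ \le\ C\,\Psi\big(S,C\mu(S)/n\big),\tag{4}$$

where $c$ and $C$ depend only on $d$ and $\eta$. The upper bound is attained by $S_n^*=[S_n]_t$, where $S_n$ is the estimator (1) and both $h^d$ and $t$ are of order $1/n$. This estimator uses only a lower bound $a$ for $f$ on $S$. It attains the bound whenever $a\le f\le b$ on $S$, with constants that also depend on $b/a$.

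Penalized dyadic approximation is a familiar tool; see Donoho (1997), Blanchard, Schäfer, Rozenholc and Müller (2007) and, closest to our setting, Klemelä (2004). The usual oracle inequalities bound the risk by both terms in (3). That bound can be too large by an unbounded factor (Section 2.3): the penalty selects the figure, but only the error of that figure counts. The main new step is the lower bound in (4), for which deformations must be built on all scales around a completely arbitrary set.

Section 2 proves these results. Section 3 considers the Hausdorff metric and vanishing densities. Section 4 discusses the assumptions.

## 2. Optimal $d_\mu$-rates.

The letters $c,C$ denote positive constants which may change from line to line. Unless otherwise stated, they do not depend on the set, on $n$ or on $t$. We write $\ell(Q)$ for the side of a cube $Q$, and $\kappa Q$ for the concentric cube of side $\kappa\ell(Q)$. Once a power of two $s$ has been fixed, the grid cubes of side $s$ are called *pixels*. We put $q=2^d-1$ and

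$$\omega(S,h)=\sup_{|v|\le h}d_\mu(S,S+v),\qquad \Theta(S,t)=2\Gamma(S,t)-\Gamma(S,2t).$$

The triangle inequality gives $\omega(S,\lambda h)\le\lceil\lambda\rceil\,\omega(S,h)$.

**2.1. *Auxiliary results.*** Removing a maximal cube $Q$ from a figure strictly lowers the cost in (3) if $\mu(Q)<t$ or if $\mu(Q\cap S)\le\mu(Q)/2$. Hence only finitely many cubes matter, the minimum exists, and all maximal cubes of $[S]_t$ have volume at least $t$.

LEMMA 1. *Let $S,T$ be bounded Borel sets and let $A,A'$ be figures.*

(i) *The function $e(S,\cdot)$ is nondecreasing, and $e(S,t)\le\Theta(S,t)\le e(S,2t)$.*

(ii) $|\Theta(S,t)-\Theta(T,t)|\le3d_\mu(S,T)$.

(iii) $N(A\cup A')+N(A\cap A')\le N(A)+N(A')$.

(iv) $\omega(S,t^{1/d})\le2^{d+2}\Psi(S,t)$.

PROOF. For $t<t'$, adding the two optimality inequalities gives $N([S]_{t'})\le N([S]_t)$, and then $e(S,t)\le e(S,t')$. Using $[S]_t$ as a competitor at price $2t$ gives $\Theta(S,t)\ge e(S,t)$. Using $[S]_{2t}$ at price $t$ gives $\Theta(S,t)\le e(S,2t)$. Part (ii) follows from $|\Gamma(S,t)-\Gamma(T,t)|\le d_\mu(S,T)$.

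For (iii), list the maximal cubes of $A$ and of $A'$, with repetition. No point is covered more than twice, and cubes that meet are nested. The list therefore splits into a family with union $A\cup A'$ and a family with union $A\cap A'$.

For (iv), let $s$ be the least power of two with $s^d\ge t$, so that $[S]_t$ is a union of pixels. If $|v|\le s/2$, the points $x$ and $x+v$ share a pixel with probability at least $2^{-d}$. If they do, and exactly one of them is in $S$, then one of them is in $[S]_t\Delta S$. Integration in $x$ gives $2^{-d}\omega(S,s/2)\le2\Psi(S,t)$. □

LEMMA 2. *Take any lattice tiling by cubes of side $s$. Call a tile heavy if more than half of its volume lies in $S$. Let $F$ be the union of the heavy tiles, and let $m$ be the number of pairs formed by a heavy tile and a nonheavy tile that touches it. Then*

$$d_\mu(F,S)+ms^d\le C\omega(S,s).$$

*The interior $T$ of the closure of $F$ satisfies $d_\mu(T,F)=0$, and $\partial T$ is covered by $m$ balls of radius $s$.*

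PROOF. We have

$$s^{-d}\iint_{|x-y|\le2s}|I_S(x)-I_S(y)|\,dx\,dy\le4^d\omega(S,2s).$$

If a fraction $u$ of a tile lies in $S$, pairs of points in that tile contribute $2u(1-u)s^d\ge\min(u,1-u)s^d$ to the left side. Each of the $m$ pairs of tiles contributes at least $s^d/4$. Finally, $\partial T$ lies in the union of the $m$ sets along which these tiles touch. □

The next definition describes the places where a hole might be hidden.

DEFINITION 1. Fix a bounded open set $T$, a pixel side $s$ and an odd integer $\kappa\ge9$. A grid cube $Q$ of side at least $s$ is *occupied* if it meets $\partial T$. An occupied cube is *isolated* if its *shell* $\kappa Q\setminus Q$ misses $\partial T$, and *crowded* otherwise. A *cavity* is an isolated cube whose shell lies in $T$. We write $\beta(T)$ for the number of crowded cubes plus the number of occupied pixels.

Since $d\ge2$, shells are connected. The shell of an isolated cube thus either lies in $T$ or misses $T$. There are finitely many cavities. An isolated cube has no occupied sibling, and a family of disjoint occupied cubes has at most $\beta(T)$ members.

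The grid is random in order to make crowded cubes rare. Random dyadic grids appear in Nazarov, Treil and Volberg (2003), and the charging argument below is in the manner of Arora (1998).

LEMMA 3. *If $T$ is nonrandom and $\partial T$ is covered by $m$ balls of radius $s$, then $E\beta(T)\le Cm$, with $C=C(d,\kappa)$.*

PROOF. At most $3^dm$ pixels are occupied. Join the centres of the balls by a minimal spanning tree. Two centres at distance $\rho$ are then connected by a path whose edges have length at most $\rho$.

Say that a cube *cuts* a set if it meets the set without containing it. Suppose that a crowded cube of side $\ell$ cuts none of the balls. It then separates two centres at distance at most $2\kappa\ell$. Hence it cuts the pair of endpoints of an edge of length at most $2\kappa\ell$.

At side $\ell$, a ball is cut with probability at most $2ds/\ell$, and by at most $3^d$ cubes. The endpoints of an edge of length $\rho$ are separated with probability at most $d\rho/\ell$, and then two cubes cut this pair. Sum over dyadic $\ell\ge s$ in the first case, and over dyadic $\ell\ge\rho/(2\kappa)$ in the second. Each ball and each edge contributes a bounded amount. □

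Let $\mathcal V$ be a family of cavities. For $Q\in\mathcal V$, put

$$H(Q)=Q\setminus\Big(T\cup\bigcup\{Q'\in\mathcal V:Q'\subsetneq Q\}\Big),\qquad w(Q)=\mu(H(Q)).$$

The sets $H(Q)$ are disjoint, and we extend $w$ additively to subfamilies. Call $\mathcal U\subset\mathcal V$ *hereditary* if it contains every member of $\mathcal V$ that lies inside one of its members. In that case $w(\mathcal U)=\mu(\bigcup\mathcal U\setminus T)$. Define

$$G(\tau)=\max_{\mathcal U\text{ hereditary}}\{\tau\,\#\mathcal U-w(\mathcal U)\}.$$

Let $\mathcal U_\tau$ be a maximizer, and put $W(\tau)=w(\mathcal U_\tau)$.

LEMMA 4. *Let $\beta$ be at least $\beta(T)$ plus the number of cavities not in $\mathcal V$. If $2t<s^d$, then*

$$W(qt)-C\beta s^d\le\Theta(T,t)\le W(2qt)+C\beta s^d,\qquad C=C(d).$$

PROOF. Let $T^\circ$ be the union of the pixels contained in $T$, so that $d_\mu(T,T^\circ)\le\beta s^d$. We show that, for all $t<s^d$,

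$$|\Gamma(T^\circ,t)-tN(T^\circ)+G(qt)|\le C\beta s^d.\tag{5}$$

This suffices, since the argument of Lemma 1(i) gives $W(\tau)\le G(2\tau)-2G(\tau)\le W(2\tau)$.

Let $A=[T^\circ]_t$. Then $A\supset T^\circ$. Indeed, adding a pixel of $T^\circ$ that is disjoint from $A$ gains at least $s^d-t$. Completing a partly covered pixel lowers the error and does not increase $N$. Also, every maximal cube of $A$ meets $T^\circ$. It therefore has side at least $s$, and it is either occupied or a maximal cube of $T^\circ$.

For a family $\mathcal C$ of disjoint occupied cubes, let $\nu(\mathcal C)$ be the number of maximal cubes of $T^\circ$ that lie inside its members. Then

$$N\Big(T^\circ\cup\bigcup\mathcal C\Big)\le N(T^\circ)-\nu(\mathcal C)+\#\mathcal C,$$

with equality when $\mathcal C$ consists of the occupied maximal cubes of $A$. Hence

$$tN(T^\circ)-\Gamma(T^\circ,t)=\max_{\mathcal C}\Big\{t\nu(\mathcal C)-t\,\#\mathcal C-\mu\Big(\bigcup\mathcal C\setminus T^\circ\Big)\Big\}.\tag{6}$$

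As $\#\mathcal C\le\beta$, the expression in braces is within $2\beta s^d$ of $t\nu(\mathcal C)-\mu(\bigcup\mathcal C\setminus T)$.

Let $\mathcal U(\mathcal C)$ be the hereditary family of members of $\mathcal V$ that lie inside members of $\mathcal C$. Each cube of $\mathcal U(\mathcal C)\setminus\mathcal C$ has $q$ siblings counted by $\nu(\mathcal C)$, and different cubes give different siblings. Conversely, a cube counted by $\nu(\mathcal C)$ has an occupied sibling inside the same member of $\mathcal C$. That sibling is crowded or is a cavity, since its shell meets $T$. It follows that

$$|\nu(\mathcal C)-q\,\#\mathcal U(\mathcal C)|\le q\beta.$$

Moreover, $\mu(\bigcup\mathcal C\setminus T)\ge w(\mathcal U(\mathcal C))$. Equality holds when $\mathcal C$ consists of the maximal members of a hereditary family $\mathcal U$, and then $\mathcal U(\mathcal C)=\mathcal U$. Substitution in (6) proves (5). □

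The last lemma gives the elementary deformations. Its second part is Assouad's argument. Perturbation by local diffeomorphisms is a standard device in geometric lower bounds [see, e.g., Aamari, Aaron and Levrard (2023)]. The cubes here are axis-parallel but need not belong to the grid.

LEMMA 5. *There is $\delta=\delta(d,\eta)\in(0,1/4]$ with the following properties.*

(i) *For every cube $Q$ and every $|v|\le\delta\ell(Q)$, some $\theta_{Q,v}\in\Phi_\eta$ is the translation by $v$ on $3Q$ and the identity outside a compact subset of the interior of $5Q$.*

(ii) *Let $P$ be a probability measure and $S$ a bounded Borel set. Take finitely many cubes $Q_i$ such that the $5Q_i$ are disjoint and $P(5Q_i)\le1/(2n)$, and take $|v_i|\le\delta\ell(Q_i)$. Every estimator based on $n$ observations from $P\circ\phi^{-1}$ satisfies*

$$\sup_{\phi\in\Phi_\eta}E\,d_\mu(\tilde S,\phi(S))\ge\frac14\sum_i\int_{3Q_i}|I_S(y+v_i)-I_S(y)|\,dy.$$

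PROOF. (i) By scaling, let $Q$ be the unit cube centred at the origin. Take a smooth function $\chi$, equal to 1 on $4Q$ and supported in the interior of $5Q$. For each $i$ choose $j\ne i$, and let $\mathbf e_i,\mathbf e_j$ be the coordinate vectors. The field

$$Y_i=\partial_j(\chi x_j)\,\mathbf e_i-\partial_i(\chi x_j)\,\mathbf e_j$$

is divergence free and equals $\mathbf e_i$ on $4Q$. Let $\theta_{Q,v}$ be the time-one flow of $\sum_iv_iY_i$. It preserves $\mu$, and $\|\nabla\theta_{Q,v}-I\|\le\exp(C\delta)-1\le\eta$ for small $\delta$.

(ii) For a vector $\sigma$ of bits, let $\phi_\sigma$ be the product of the maps $\theta_{Q_i,v_i}$ with $\sigma_i=1$. The set $\phi_\sigma(S)\cap5Q_i$ depends only on $\sigma_i$. The $d_\mu$-distance between its two versions is at least the $i$th integral. Changing $\sigma_i$ changes the law of the sample by at most $1/2$ in total variation. Under the uniform prior on $\sigma$, the expected error within $5Q_i$ is thus at least a quarter of that integral. □

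**2.2. *A result for all sets.*** We use two assumptions. The second is the kernel condition of Cuevas and Fraiman (1997).

(F1) $aI_S\le f\le bI_S$, where $0<a\le b<\infty$.

(K1) $K$ is a density with $c_1I_{B(0,r_1)}\le K\le c_2I_{B(0,r_2)}$ for some positive $c_1,c_2,r_1,r_2$.

Let $s_n$ be the least power of two with $nas_n^d\ge100$. Define $S_n$ by (1), and $S_n^*$, with

$$h=s_n/r_1,\qquad\alpha=c_1r_1^da/4,\qquad S_n^*=[S_n]_{s_n^d/2}.\tag{7}$$

THEOREM 1. *Let $S\subset\mathbb R^d$, $d\ge2$, be a bounded Borel set with $\mu(S)>0$, and let $n\ge1$.*

(a) *Under* (F1) *and* (K1), *with $C=C(d,b/a,K)$,*
$$E\,d_\mu(S_n^*,S)\le C\,\Psi(S,C\mu(S)/n).$$

(b) *With $c=c(d,\eta)$,*
$$R_n(S,\eta)\ge c\,\Psi(S,c\mu(S)/n).$$

(c) *Let $\phi$ be a bijection of $\mathbb R^d$ such that $\phi$ and $\phi^{-1}$ are $\Lambda$-Lipschitz. Then, for all $t>0$ and with $C=C(d,\Lambda)$,*
$$\Psi(\phi(S),t)\le C\,\Psi(S,Ct).$$

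PROOF OF (a). Write $s=s_n$ and $t=s^d/2$, and condition on the grid. The figure $S_n^*$ is a union of pixels.

*The omitted part.* Apply Lemma 2 to the pixels, obtaining $F$ and $m$. Call a pixel *deficient* if it contains at most $nas^d/4$ observations. By (K1) and (7), every other pixel lies in $S_n$. It then lies in $S_n^*$, because $t<s^d$.

The number of observations in $j$ given heavy pixels is binomial, with mean at least $jnas^d/2\ge50j$. If all these pixels are deficient, the number is at most half its mean. By Chernoff's bound, this has probability at most $\exp(-50j/8)$.

Let $Q$ be a maximal cube of $F$, of side $2^ks$. Suppose that $S_n^*$ omits exactly $j\ge1$ pixels of $Q$. The rest of $Q$ then consists of $i\ge0$ maximal cubes of $S_n^*$. Comparison with $S_n^*\cup Q$ gives $t(i-1)\le js^d$, so $i\le2j+1$.

These cubes and the omitted pixels partition $Q$ into at most $3j+1$ parts. Each dyadic subdivision adds $q\ge3$ parts, so the partition uses at most $j$ subdivisions. It uses at least $k$, because it contains a pixel. Thus $j\ge k$, and the tree of the partition has at most $4j+1$ nodes.

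List the nodes in depth-first order with the labels "divided", "kept" and "omitted". This shows that there are at most $3^{4j+1}$ possibilities for the set of omitted pixels, all of which must be deficient. Since $81\exp(-50/8)<1/4$,

$$E\,\mu(Q\setminus S_n^*)\le3s^d\sum_{j\ge k}j4^{-j}\le C2^{-k}s^d.$$

The parent of $Q$ contains one of the $m$ pairs of Lemma 2. Hence $F$ has at most $2^dm$ maximal cubes of each side. Summing over $k$,

$$E\,\mu(S\setminus S_n^*)\le d_\mu(F,S)+Cms^d\le C\omega(S,s).\tag{8}$$

*The added part.* Let $A=[S]_{2t}$ and $Z=S_n^*\setminus A$. We use in turn the optimality of $S_n^*$, Lemma 1(iii), and the optimality of $A$:

$$\begin{aligned}\mu(Z)-2\mu(Z\cap S_n)&\le t\,[N(S_n^*\cap A)-N(S_n^*)]\\&\le t\,[N(A)-N(S_n^*\cup A)]\ \le\ \mu(Z)/2.\end{aligned}$$

Thus $\mu(Z)\le4\mu(S_n\setminus S)+4\mu(S\setminus A)$, and

$$\mu(S_n^*\setminus S)\le4e(S,s^d)+4\mu(S_n\setminus S).\tag{9}$$

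By Markov's inequality,

$$E\,\mu(S_n\setminus S)\le\frac1\alpha\int_{S^c}E\hat f_n\le\frac b\alpha\,\omega(S,r_2h)\le C\omega(S,s).$$

Add (8) and (9), average over the grid and use Lemma 1(iv). The risk is at most $C\Psi(S,s^d)$. Finally, $b\mu(S)\ge1$ gives $s^d\le100\cdot2^d(b/a)\mu(S)/n$. □

PROOF OF (b). Write $R=R_n(S,\eta)$. Take $\delta$ from Lemma 5, and let $p$ be the least integer with $2^p\delta\ge5$. Put

$$t=\frac{\mu(S)}{512\,pqn},\qquad\tau=2qt.$$

Let $s$ be the least power of two with $s^d>2t$. Then $s^d\le\mu(S)/n$.

*Step 1: the finest scale, and a reduction.* Tile the space with congruent cubes $5Q_i$ of volume $\mu(S)/(2n)$. Apply Lemma 5(ii) with a common vector $v$, $|v|\le\delta\ell(Q_i)$, and average over translations of the tiling. This gives $R\ge\frac14(3/5)^dd_\mu(S,S+v)$. Therefore

$$\omega(S,s)\le CR.\tag{10}$$

Let $T$ be the open set of Lemma 2 for a nonrandom tiling of side $s$. Take $\kappa=9$, and let $\mathcal V$ consist of all cavities. Write $\beta=\beta(T)$, $\mathcal U=\mathcal U_\tau$ and $W=W(\tau)$. We shall prove that, for each grid with $\beta<\infty$,

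$$W\le16R+100p\beta\tau+8d_\mu(S,T).\tag{11}$$

Lemmas 1 and 4 then give $e(S,t)\le16R+C\beta s^d+Cd_\mu(S,T)$. Taking expectations and using Lemmas 2 and 3 and (10), we obtain $\Psi(S,t)\le CR$, as required.

Fix the grid. To prove (11), we may assume that $W>100p\beta\tau$ and $W>8d_\mu(S,T)$. Then $\beta\ge1$, and

$$k:=\lceil W/(4p\tau)\rceil\ge25\beta.$$

*Step 2: nested deformations.* Call $Q\in\mathcal U$ *active* if $\ell(Q)$ is an integer power of $2^p$ and $Q\setminus T$ lies in a single grid cube $Q^-\subset Q$ of side $2^{-p}\ell(Q)$. Two active cubes $Q,Q'$ are related in one of two ways.

- If they are disjoint, then $5Q\cap5Q'=\varnothing$. Indeed, if $\ell(Q')\le\ell(Q)$, isolation forces $Q'$ to lie outside $9Q$.
- If $Q'\subsetneq Q$, then $Q'$ meets $Q\setminus T$ and is no larger than $Q^-$. So $Q'\subset Q^-$, and $5Q'\subset5Q^-\subset3Q$.

Give each active cube a bit $\sigma_Q$, and put $v_Q=\delta\ell(Q)\mathbf e_1$. Starting with the smallest active cubes, define

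$$\phi_Q=(\theta_{Q,v_Q})^{\sigma_Q}\circ\psi_Q,$$

where $\psi_Q$ is the product of the $\phi_{Q'}$ over the maximal active cubes $Q'\subsetneq Q$. Let $\phi_\sigma$ be the product of the $\phi_Q$ over all maximal active cubes. The factors in each product have disjoint supports.

The map $\psi_Q$ is supported inside $5Q^-$, where $\theta_{Q,v_Q}$ is a translation. So, near any point, $\phi_Q$ is either $\psi_Q$ followed by a translation or the map $(\theta_{Q,v_Q})^{\sigma_Q}$. By induction, $\phi_\sigma\in\Phi_\eta$, however many scales are involved.

*Step 3: few deformations are close to any given set.* Fix $\sigma'$. For another $\sigma$, let $\mathcal C$ be the family of maximal active cubes at which $\sigma$ and $\sigma'$ differ. Let $\mathcal I$ consist of the members of $\mathcal U$ that lie in no member of $\mathcal C$.

Take $Q\in\mathcal C$. The bits of all active cubes strictly containing $Q$ agree. These cubes therefore move $5Q$ by the same vector $u$ under $\phi_\sigma$ and $\phi_{\sigma'}$, and both maps send $5Q$ onto $5Q+u$. They send $5Q\setminus T=Q\setminus T$ into

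$$5Q^-+\sigma_Qv_Q+u\qquad\text{and}\qquad5Q^-+\sigma'_Qv_Q+u,$$

respectively. These two cubes are disjoint, by the choice of $p$. Hence $\phi_\sigma(Q\setminus T)\subset\phi_{\sigma'}(T)\setminus\phi_\sigma(T)$. Summing over $\mathcal C$,

$$d_\mu(\phi_\sigma(T),\phi_{\sigma'}(T))\ge w(\mathcal U\setminus\mathcal I).$$

Suppose now that

$$d_\mu(\phi_\sigma(S),\phi_{\sigma'}(S))\le W/4.\tag{12}$$

Since the maps preserve $\mu$ and $d_\mu(S,T)<W/8$, it follows that $w(\mathcal I)\ge W/2$. The family $\mathcal U\setminus\mathcal I$ is hereditary, so the optimality of $\mathcal U$ gives

$$\#\mathcal I\ge w(\mathcal I)/\tau\ge W/(2\tau).$$

We next show that many members of $\mathcal I$ are active. Link each member of $\mathcal I$ to its parent when the parent also belongs to $\mathcal I$. Since cavities have no occupied siblings, this divides $\mathcal I$ into paths.

Consider the largest cube of a path. If its parent is not crowded, the parent is a cavity, because the two shells overlap. The parent is then outside $\mathcal U$, since otherwise it would be in $\mathcal I$. As $\mathcal U$ is hereditary, the cube is maximal in $\mathcal U$. Thus each path ends below a crowded cube or at a maximal member of $\mathcal U$, and there are at most $\beta$ paths.

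The set $Q\setminus T$ is constant along a path. A path of $L$ cubes therefore contains at least $L/p-2$ active cubes. The number of active cubes in $\mathcal I$ is consequently at least

$$\frac{W}{2p\tau}-2\beta\ge\frac{W}{4p\tau},$$

and hence at least $k$.

Now let $\sigma$ be uniformly distributed. Inspect the active cubes in decreasing order of size, skipping those inside a cube where a disagreement with $\sigma'$ has been found. Given the past, each inspection is a fair coin toss. The agreements are the active members of $\mathcal I$. The disagreements are the members of $\mathcal C$, of which there are at most $\beta\le k/4$.

So (12) forces at least $k$ tosses, with at most $k/4$ disagreements among the first $k$. By Hoeffding's inequality, its probability is at most $\exp(-k/8)$. This holds for every $\sigma'$. By the triangle inequality, every fixed Borel set $A$ satisfies

$$\Pr\{d_\mu(A,\phi_\sigma(S))\le W/8\}\le\exp(-k/8).\tag{13}$$

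*Step 4: Fano's argument.* Let $U$ be the union of the cubes $5Q$ with $Q$ active. Every $\phi_\sigma(S)$ lies in $S\cup U$, and

$$\mu(U\setminus S)\le W+d_\mu(S,T)\le2W.$$

Compare two laws for $(\sigma,X_1,\dots,X_n)$, with $\sigma$ uniform under both. Under the first, the sample is uniform on $\phi_\sigma(S)$. Under the second, it is uniform on $S\cup U$ and independent of $\sigma$. The Kullback–Leibler divergence of the first law from the second is

$$n\log\frac{\mu(S\cup U)}{\mu(S)}\le\frac{2nW}{\mu(S)}\le\frac{8np\tau k}{\mu(S)}=\frac k{32}.$$

Take any estimator $\tilde S$. Let $\pi$ be the probability, under the first law, that $d_\mu(\tilde S,\phi_\sigma(S))\le W/8$. Under the second law, (13) bounds the probability of this event. The data processing inequality gives $\pi k/8-\log2\le k/32$. Since $k\ge25$, we get $\pi\le1/2$. Hence $R\ge W/16$, which proves (11). □

PROOF OF (c). Put $t_1=4\Lambda^dt$, and let $s$ be the least power of two with $s^d>2t_1$. Take $T$ from Lemma 2 for a nonrandom tiling of side $s$, and let $T'=\phi(T)$. Choose an odd $\kappa\ge\max(9,2\Lambda^2+1)$, and put $\beta=\beta(T)+\beta(T')$. The set $\partial T'$ is covered by $\lceil\Lambda\rceil^dm$ balls of radius $s$, and $\phi$ changes volumes by a factor of at most $\Lambda^d$ in either direction. Lemmas 1–3 give

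$$s^dE\beta+d_\mu(S,T)+d_\mu(\phi(S),T')\le C\omega(S,s)\le C\Psi(S,2t_1).\tag{14}$$

Call $Q$ and $Q'$ *twins* if they have equal sides, are isolated for $T$ and $T'$ respectively, and satisfy $\phi(Q\cap\partial T)=Q'\cap\partial T'$.

Let $Q$ be isolated for $T$, with side $\ell$. Choose $z\in Q\cap\partial T$, and let $Q'$ be the grid cube of side $\ell$ that contains $\phi(z)$. Then

$$\phi(Q)\subset\kappa Q',\qquad\phi^{-1}(Q')\subset\kappa Q.\tag{15}$$

Hence $\varnothing\ne Q'\cap\partial T'\subset\phi(Q\cap\partial T)$, so the map $Q\mapsto Q'$ is injective. If $Q'$ is isolated, (15) shows that the two cubes are twins. Thus at most $\beta(T')$ isolated cubes of $T$ lack a twin. By symmetry, at most $\beta(T)$ isolated cubes of $T'$ lack one.

Let $Q,Q'$ be twins, and take $y$ with $|y-\phi(z)|=\Lambda\ell$. Then $y$ is in the shell of $Q'$, and $\phi^{-1}(y)$ is in the shell of $Q$. So one twin is a cavity exactly when the other is. In that case (15) gives $\phi(Q\setminus T)=Q'\setminus T'$.

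Let $\mathcal V$ and $\mathcal V'$ be the families of cavities that have twins. The correspondence between them preserves inclusion, because inclusion between occupied cubes is determined by their sides and their intersections with the boundary. Consequently $H(Q')=\phi(H(Q))$. We identify the two families, whose weights then satisfy $\Lambda^{-d}w\le w'\le\Lambda^dw$.

Let $\mathcal U'$ be optimal for $w'$ at $\tau=2qt$, and let $\mathcal U$ be optimal for $w$ at $qt_1=2\Lambda^d\tau$. Put $\mathcal J=\mathcal U'\setminus\mathcal U$. Comparing $\mathcal U$ with $\mathcal U\cup\mathcal U'$, and $\mathcal U'$ with $\mathcal U\cap\mathcal U'$, we find

$$2\Lambda^d\tau\,\#\mathcal J\le w(\mathcal J)\le\Lambda^dw'(\mathcal J)\le\Lambda^d\tau\,\#\mathcal J.$$

So $\mathcal J$ is empty, and $w'(\mathcal U')\le\Lambda^dw(\mathcal U)$. Lemma 4, applied to both sets, gives

$$\Theta(T',t)\le\Lambda^d\Theta(T,t_1)+C\beta s^d.$$

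By Lemma 1 and (14), $\Psi(\phi(S),t)\le C\Psi(S,2t_1)$. □

COROLLARY 1. *Inequality* (4) *holds for every bounded Borel set $S$ of positive measure. Moreover, assume* (K1), *let $\phi$ be as in Theorem 1*(c), *and let $f$ satisfy* (F1) *with $\phi(S)$ in place of $S$. Then*

$$E\,d_\mu(S^*_{n'},\phi(S))\le C\,R_n(S,\eta)\qquad\text{for all }n'\ge Cn,\tag{16}$$

*where $C$ depends only on $d,\eta,\Lambda,b/a$ and $K$.*

PROOF. By parts (a) and (c), the left side of (16) is at most $C\Psi(S,C\mu(S)/n')$. Monotonicity of $\Psi$ and part (b) give (16). The same bound, with $a=b=1/\mu(S)$, $\Lambda=1/(1-\eta)$ and a fixed kernel, gives the upper half of (4). The lower half is part (b). □

REMARKS. (a) A local minimax risk can be large merely because the neighbourhood contains harder sets than its centre. Part (c) rules this out here, since all members of the neighbourhood have equivalent complexity. By (4), the value of $\eta$ affects only constants.

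(b) In (7), the quantity $nh^d$ stays bounded, contrary to the usual condition $nh^d\to\infty$. The estimator $S_n$ is allowed to have many spurious holes. The pruning removes them without the loss of resolution that a larger bandwidth would cause.

(c) The comparisons by unions and intersections in parts (a) and (c) are the usual ones for submodular problems; see Topkis (1978).

**2.3. *The rates for particular shapes.*** The next result locates $\Psi$ between two simple bounds and shows that both can be attained.

PROPOSITION 1. (a) *For every bounded Borel set $S$ and $0<t\le\mu(S)/2$,*

$$c\,\omega(S,t^{1/d})\le\Psi(S,t)\le C\,[\log(\mu(S)/t)]^{1/d}\,\omega(S,t^{1/d}).$$

(b) *If $\partial S$ is covered by $O(\varepsilon^{-\gamma})$ balls of radius $\varepsilon$, where $d-1\le\gamma<d$, then $\Psi(S,t)=O(t^{1-\gamma/d})$ as $t\to0$.*

(c) *Let $\rho=M^{-d/(d-1)}$. Divide the open unit cube into $M^d$ congruent cells, and form $S$ by removing a closed cubical hole of side $\rho$ from the centre of each cell. Let $t=\lambda\rho^d/\log M$, with $\lambda$ fixed and $M\to\infty$. Then $\omega(S,t^{1/d})\asymp t^{1/d}$, and*

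$$\Psi(S,t)\asymp\begin{cases}t^{1/d},&\lambda\text{ small enough},\\(t\log(1/t))^{1/d},&\lambda\text{ large enough}.\end{cases}$$

PROOF. (a) The lower bound is Lemma 1(iv). Put $L=\log_2(\mu(S)/t)$, and let $s$ be the least power of two with $s^d\ge tL$. Let $F$ be the union of the heavy pixels. Its maximal cubes have volumes in $[t,2\mu(S)]$, and at most $2^dm$ of them have any given side. So $N(F)\le CLm$. Lemma 2 gives $e(S,t)\le\Gamma(S,t)\le C\omega(S,s)$.

(b) Take $s\asymp t^{1/d}$, and let $A$ be the union of the pixels contained in $S$. Every pixel that meets $S\setminus A$ meets $\partial S$, and so does the parent of every maximal cube of $A$. Thus $d_\mu(A,S)=O(s^{d-\gamma})$ and $N(A)=O(\sum_{k\ge0}(2^ks)^{-\gamma})=O(s^{-\gamma})$.

(c) Take $T=S$, $\kappa=9$, all cavities, and the least power of two $s$ with $s^d>2t$. The boundary is covered by $O(s^{1-d})$ balls of radius $s$. Hence $s^dE\beta=O(s)$ and $\omega(S,s)=O(s)$. The outer faces show that $\omega(S,s)\ge cs$. Also $s=o(\rho)$ and $\rho\asymp(t\log(1/t))^{1/d}$.

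If $Q$ is a cavity, then $Q\setminus S$ is a nonempty union of whole holes. Each hole lies in $O(\log M)$ cavities. So every hereditary family satisfies $\#\mathcal U\le C\rho^{-d}w(\mathcal U)\log M$. For small $\lambda$ this forces $W(2qt)=0$, and Lemma 4 gives $\Psi(S,t)=O(s)$.

There are $J\asymp\log M$ dyadic sides in $[\rho,1/(20M)]$. For each such side and each hole, the grid cube containing a fixed vertex of the hole lies in the cell of that hole. It is crowded or is a cavity. Since $E\beta=o(M^dJ)$, with probability tending to one at least half the holes each lie in $J/2$ or more such cavities.

For large $\lambda$, we have $\tau J/2>\rho^d$ at $\tau=qt/2$. Each of these holes must then be covered by $\mathcal U_\tau$, since otherwise adding its cavities would improve that family. Thus $W(\tau)\ge M^d\rho^d/2=\rho/2$. Lemmas 1 and 4 give $\Psi(S,t)\ge c\rho$. The remaining bounds come from (a). □

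For a Lipschitz domain, (4) and parts (a) and (b) give $R_n\asymp n^{-1/d}$.

In example (c), multiplying the sample size by a constant divides the risk by a factor of order $(\log n)^{1/d}$. The real holes become distinguishable from chance gaps in the sample. Neither $\omega$ nor $\Gamma$ can describe such a drop, since each changes by a bounded factor when its argument does. In particular, for small $\lambda$, the usual oracle bound $E\Gamma(S,t)$ exceeds $\Psi(S,t)$ by an unbounded factor.

## 3. Rates with respect to $d_H$, and vanishing densities.

Let $P$ now be a probability measure with compact support $S$, and let $d_H$ be the Hausdorff metric. Define $R_n^H(P,\eta)$ and $R_n^\mu(P,\eta)$ as in (2), with observations from $P\circ\phi^{-1}$ and with losses $d_H$ and $d_\mu$, respectively. As in Cuevas and Fraiman (1997), $S$ is *standard* if $\mu(S)>0$ and, for some $\delta_0>0$,

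$$\mu(S\cap B(z,r))\ge\delta_0r^d\qquad\text{for all }z\in S,\ 0<r\le\operatorname{diam}S.$$

Both proofs below use the following construction. Fix an integer $J_0$ such that $\varepsilon:=1/(5J_0)\le2\delta/5$. For $x\notin S$, let $z_x$ be a nearest point of $S$, and put

$$\rho(x)=|x-z_x|,\qquad B_x=B(x,2\rho(x)),\qquad v_x=\varepsilon(x-z_x).$$

Let $Q_x$ be the cube of side $2\rho(x)/5$ centred at $z_x$. The map $\theta_x=\theta_{Q_x,v_x}$ is supported in $5Q_x\subset B_x$. The distance from $x$ to $\theta_x(S)$ is at most $(1-\varepsilon)\rho(x)$.

THEOREM 2. *If $P$ has a density bounded by $b$, then for $n\ge n_0(d)$,*

$$R_n^H(P,\eta)\ge c\Big(\frac{\log n}{bn}\Big)^{1/d},\qquad c=c(d,\eta).$$

PROOF. Define $\rho$ by $b(4\rho)^d=(\log n)/(8n)$. Since $\mu(S)\ge1/b$, the Loomis–Whitney inequality gives a coordinate projection of $S$ whose $(d-1)$-dimensional measure is at least $b^{-(d-1)/d}$. So there are $J\ge c(n/\log n)^{1/2}$ parallel lines that meet $S$ and are at least $5\rho$ apart. On each line choose $x_i$ with $\rho(x_i)=\rho$. The balls $B_{x_i}$ are disjoint.

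Apply each $\theta_{x_i}$ or not, according to independent fair bits. The distance from $x_i$ to the deformed support is $\rho$ when the $i$th bit is 0, and at most $(1-\varepsilon)\rho$ otherwise. An estimate with Hausdorff error less than $\varepsilon\rho/2$ therefore determines all the bits.

Each ball is empty with probability at least $n^{-1/4}$, and these events have nonpositive covariances. By Chebyshev's inequality, some ball is empty with probability at least $1-n^{1/4}/J\ge1/2$. Given the data, the bit of an empty ball is still fair. The risk is thus at least $\varepsilon\rho/8$. □

For the last result we replace (F1) by a doubling condition.

(D1) $P(B(x,3r))\le L\,P(B(x,r))$ for all $x\in S$ and $r>0$.

This allows, for example, a density comparable to a positive power of the distance to the boundary of a Lipschitz domain. It also allows the uniform distribution on a compact submanifold.

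Let $\rho_j(x)$ be the distance from $x$ to its $j$th nearest observation, and put

$$\tilde S_{n,k}=\{x:\rho_k(x)\ge3\rho_1(x)\}.$$

This is a plug-in rule with a local threshold. It keeps the points at which the 1-nearest-neighbour density estimate is at least $3^d/k$ times the $k$-nearest-neighbour estimate.

THEOREM 3. *There is $C_0=C_0(d)$ with the following property. Assume* (D1), *let $C_0L\log n\le k\le n/6$ with $k\ge1$, and put $m=\lfloor n/(6k)\rfloor$. With probability at least $1-n^{-2}$,*

$$S\subset\tilde S_{n,k}\qquad\text{and}\qquad d_H(\tilde S_{n,k},S)\le C(d,\eta)\,R_m^H(P,\eta).$$

*If $S$ is standard, then on the same event*

$$d_\mu(\tilde S_{n,k},S)\le C(d,\eta,\delta_0)\,R_m^\mu(P,\eta).$$

PROOF. Let $\#B$ be the number of observations in $B$. We use the Vapnik–Chervonenkis inequalities for relative deviations [see Boucheron, Bousquet and Lugosi (2005), Section 5]. They give $C_1=C_1(d)$ such that, with probability at least $1-n^{-2}$, every ball satisfies

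$$\#B\le2nP(B)+C_1\log n,\qquad nP(B)\le2\,\#B+C_1\log n.$$

Take $C_0=4C_1$, and work on this event.

If $x\in S\setminus\tilde S_{n,k}$, there is $r>0$ with $\#B(x,r)=0$ and $\#B(x,3r)\ge k$. Then (D1) gives $k\le(2L+1)C_1\log n$, a contradiction. If $x\in\tilde S_{n,k}\setminus S$, then $\#B_x<k$, so $P(B_x)\le3k/n\le1/(2m)$. Hence

$$S\subset\tilde S_{n,k}\subset S\cup V,\qquad V=\{x\notin S:P(B_x)\le1/(2m)\}.$$

For $x\in V$, the laws of $m$ observations from $P$ and from $P\circ\theta_x^{-1}$ are within $1/2$ in total variation. Their supports are at Hausdorff distance at least $\varepsilon\rho(x)$. Thus $R_m^H(P,\eta)\ge\varepsilon\rho(x)/4$, which proves the first bound.

For the second bound, note that $\rho(x)\le\operatorname{diam}S$ on $V$, since otherwise $B_x\supset S$. Vitali's covering lemma gives finitely many $x_i\in V$ such that the $B_{x_i}$ are disjoint and $\sum_i\rho(x_i)^d\ge c\mu(V)$.

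For each such $x$, put $B'=B(z_x,\rho(x)/10)$. The translates $B'+jv_x$, $0\le j\le J_0$, lie in $3Q_x$, and the last of them misses $S$. Telescoping gives

$$\delta_0(\rho(x)/10)^d\le\mu(S\cap B')\le J_0\int_{3Q_x}|I_S(y+v_x)-I_S(y)|\,dy.$$

Lemma 5(ii) now yields $R_m^\mu(P,\eta)\ge c\mu(V)$. □

COMMENTS. (a) If $S$ is standard and $f$ is bounded away from zero on $S$, the sample itself has Hausdorff error $O((\log n/n)^{1/d})$ [see Cuevas and Rodríguez-Casal (2004)]. Under (F1), Theorem 2 therefore shows that all standard sets have the same Hausdorff rate. Cuevas and Fraiman (1997, Theorem 3(b)) found this barrier for union-type estimators on a cube. It holds for all estimators around every such support.

(b) Theorem 3 is weaker than Corollary 1, since the competitor receives only of order $n/\log n$ observations. We do not obtain a constant-factor result for vanishing densities.

## 4. Final remarks.

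**4.1. *On the threshold.*** The estimator (7) uses the lower bound $a$. Some information of this kind is necessary: no single sequence of estimators satisfies (16), with $\phi$ the identity, for all uniform distributions.

To see this, divide the unit cube into $j^d$ cells. In each cell keep one of its $k^d$ congruent subcubes, chosen independently at random, and call the union $S$. The empty estimate shows that $R_n(S,\eta)\le k^{-d}$. An estimator satisfying (16) must therefore have expected volume at most $(C+1)k^{-d}$.

As $j\to\infty$, the probability that two observations share a cell tends to zero. So the law of the sample, averaged over $S$, converges in total variation to that of a uniform sample on the whole cube. Since $k$ is arbitrary, the estimate has volume zero almost surely under the latter law. This contradicts (16) for the cube, where $R_n\to0$.

**4.2. *Computation and smooth boundaries.*** The figure $[S_n]_t$ is found by the usual tree-pruning recursion. The optimal cost inside a grid cube $Q$ is the smaller of $\mu(Q\setminus S_n)+t$ and the sum of the optimal costs inside its children. For a pixel, the second option is replaced by $\mu(Q\cap S_n)$.

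We do not claim that $S_n^*$ attains the faster rates available for smooth or convex supports. Those rates rely on information which the deformations in $\Phi_\eta$ destroy. By Theorem 1(b), no estimator can keep such an advantage over all the deformations of a given set, however small the fixed $\eta$ may be.
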